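# The Limits of Asynchrony for Work-Stealing and Parallel Cache Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized work-stealing (RWS) runs a fork-join computation of span $D$ on $P$ processors with $O(PD)$ steal attempts, and its parallel cache bounds rest on this count. Gu, Napier and Sun proved the count on an asynchronous machine in which stalls have bounded length. We study how far this restriction can be relaxed when instruction times are independent and identically distributed and steal attempts take unit time.

We first show that the expected number of attempts is $O(PD)$ for all computations and all $P$ if and only if the instruction time has a finite exponential moment.

Our main results concern heavier tails. For every distribution with a finite moment of order above two, we determine the worst-case expected number of attempts within a factor $O(\log P)$, for spans at least a constant times $\log P$. For Pareto tails of index $\alpha>2$, large $P$ and $D\ge\log^2P$, the answer is $P^{\alpha/(\alpha-1)}D$ up to polylogarithmic factors in $P$. We construct a read-only computation that also incurs this many *successful* steals and additional cache misses. Hence the classic bound $Q_P\le Q_1+O(PDM/B)$ can fail by a polynomial factor in $P$. We prove a replacement for it under finite variance.

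## 1 Introduction

Most multicore programs with nested parallelism are run by a randomized work-stealing (RWS) scheduler. Its central guarantee is that a computation of span $D$ causes $O(PD)$ steal attempts on $P$ processors [7]. This bounds the idle time. It also bounds communication: with private caches of size $M$ and blocks of size $B$, the expected parallel cache complexity exceeds the sequential one by $O(PDM/B)$ [1].

Gu, Napier and Sun [10] gave a short proof of the steal bound for an asynchronous machine. Building on [8, 9], they also obtained sharper cache bounds for many recursive algorithms. They motivate asynchrony by effects such as cache misses, interrupts and the operating system. Their model nevertheless requires every working processor to execute an instruction between two attempts of any one thief. This excludes rare, long stalls, which these effects can produce.

We ask whether it is enough for processors to make progress *on average*. We let every instruction take an independent random time with a fixed distribution $X$. The expected work and the expected length of each path then change by only a constant factor.

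Our first contribution is an exact threshold. The argument of [10] takes a union bound over $2^D$ paths, which works when $X$ has an exponential tail. We show that the $O(PD)$ bound is false for every other distribution.

Our second and main contribution quantifies the failure. Suppose $\Pr[X\ge x]=x^{-\alpha}$ with $\alpha>2$. The usual calculation for a barrier [2] says that everyone waits $P^{1/\alpha}$ steps for the slowest processor, which suggests about $P^{1+1/\alpha}D$ attempts. The correct exponent of $P$ is instead

$$1+\frac1\alpha+\frac1{\alpha^2}+\cdots=\frac{\alpha}{\alpha-1}.$$

One might hope that the additional attempts all fail, so that they cost no cache misses. We show that this hope is false. A computation of small span can use the machine's own stalls as timers, and release a long stream of tasks to mostly idle processors.

Our results, summarized in Table 1, are the following.

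1. We characterize the distributions that preserve the $O(PD)$ bound (Theorem 3.2).
2. We define a parameter $R_P$ of the distribution and prove nearly matching bounds on attempts in terms of it. Under finite variance we prove $\mathbb E[Q_P]\le Q_1+O(PD(M/B+R_P))$. For Pareto delays, the new term is necessary up to polylogarithmic factors (Theorem 4.2).
3. For two algorithms studied in [10], we find the Pareto index at which the bound on attempts breaks. It is $3$ for Kleene's algorithm and $2$ for the least-weight subsequence (LWS) recurrence (Theorem 4.10).

| Delay distribution | Attempts, lower bound | Attempts, upper bound | Extra misses, lower bound | Extra misses, upper bound |
|---|---|---|---|---|
| Finite exponential moment | $PD$ | $PD$ | | $PDM/B$ |
| Weibull, $0<\beta<1$ | $PD\log^{1/\beta-1}P$ | $PD\log^{1/\beta-1}P$ | | $PD(M/B+\log^{1/\beta}P)$ |
| Pareto, $\alpha>2$ | $P^{\frac{\alpha}{\alpha-1}}D/\log P$ | $P^{\frac{\alpha}{\alpha-1}}D$ | $P^{\frac{\alpha}{\alpha-1}}D/\log^{O(1)}P$ | $PDM/B+P^{\frac{\alpha}{\alpha-1}}D$ |
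| Pareto, $1<\alpha<2$ | $2^{\Omega(D)}$ when $P=2$ | | $P^{\frac{\alpha}{\alpha-1}}D/\log^{O(1)}P$ | |

**Table 1.** Worst-case expected costs over computations of span at most $D$, in the model of Section 2. Constants may depend on the distribution. The lower bounds assume $D\ge\log^2P$ and, except where $P=2$, that $P$ is large.

## 2 Preliminaries

### 2.1 Nested Parallelism, Work and Span

A *computation* is a DAG built from single instructions by two operations. The series composition $G;H$ runs $H$ after $G$. The parallel composition adds a fork instruction before, and a join instruction after, a left branch $G$ and a right branch $H$.

The *work* $W$ is the number of instructions, and the *span* $D$ is the largest number of instructions on a path. There are at most $2^D$ paths from the source to the sink.

A *loop* over $w$ computations composes them in parallel along a balanced binary tree, using $w-1$ forks and $w-1$ joins. If they are single instructions, we call it a loop with $w$ *leaves*.

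### 2.2 The RWS Scheduler with Random Delays

There are $P\ge2$ processors, each with a deque, and time passes in steps. Instruction $v$ occupies its processor for $X_v$ consecutive steps. The *delays* $X_v$ are independent copies of a positive integer random variable $X$ with mean $\mu$. One processor starts the source and the others are idle. A step has two parts.

- Each idle processor makes one *attempt* on a uniformly random other processor. If the victim's deque is nonempty, the lowest-numbered of its thieves steals the top task and starts it in the next step.
- Each busy processor works on its instruction. After finishing a fork, it pushes the right child on the bottom of its deque and continues with the left child. After finishing any other instruction, it continues with the successor if that is now ready. Otherwise it pops its bottom task, or becomes idle if it has none. Simultaneous completions are handled in processor order.

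We draw the victims in advance, one for every step and processor. An execution is then a function of this table and the delays.

Let $A$ be the number of attempts and $S$ the number of successful steals. Since $A$ is also the total idle time, the expected running time is $(\mu W+\mathbb E[A])/P$.

When whole computations are put in series, each starts with one busy processor and empty deques. Bounds on their expected numbers of attempts or steals therefore add.

We use the standard structure of the deques [3, 7], which does not depend on timing.

**Fact 2.1.** *The tasks in a deque are right children of nested forks, with the outermost on top. If the right child of a fork is stolen, a processor finishing either branch has an empty deque. If it is not stolen, the processor finishing the left branch pops it.*

We call $X$ *Pareto with index* $\alpha>1$ if $\Pr[X\ge x]=x^{-\alpha}$ for integers $x\ge1$. The maximum of $w$ such delays has expectation $\Theta(w^{1/\alpha})$. We call $X$ *Weibull with index* $0<\beta<1$ if $\Pr[X>x]=e^{-x^\beta}$ for integers $x\ge0$. Hidden constants may depend on the distribution unless we call them absolute.

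### 2.3 Cache Complexity

Each instruction accesses at most one word, at an address fixed in advance. Following [9], processors have noninterfering ideal caches of $M/B\ge1$ blocks. That is, each processor pays the optimal number of misses for its own access sequence, starting from an empty cache.

The total over all processors is $Q_P$, and $Q_1$ is the cost of the sequential, left-first order. Our cache lower bound uses only reads and first-time misses, so it does not depend on replacement or coherence policies.

## 3 When the $O(PD)$ Bound Survives

We separate the attempts made while a path sits in a deque from those made while it runs. Delays have no effect on the bound for the first kind. The proof follows the path argument of [10].

A source-to-sink path *waits* in a step if one of its instructions is in a deque when the step begins.

**Lemma 3.1.** *Fix all delays, allowing infinite ones, and fix the history before some step $s$. Let $A^*$ be the maximum, over paths, of the number of attempts made from step $s$ on while the path waits. Then $\mathbb E[A^*]\le6PD$ and $\Pr[A^*>10PD]\le e^{-D}$.*

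*Proof.* Fix a path $\pi$. Call a waiting step a *hit* if some thief chooses the deque holding the instruction of $\pi$. By Fact 2.1, a hit removes the right child of a fork on $\pi$. So there are at most $D$ hits.

A waiting step with $a$ attempts is a hit with probability at least $1-e^{-a/P}\ge a/(2P)$. Its hit indicator $I$ therefore satisfies $\mathbb E[2^{-I}]\le e^{-a/(4P)}$, given the past.

Let $A_\pi$ count the attempts in waiting steps so far, and let $H$ count the hits. Then $2^{-H}e^{A_\pi/(4P)}$ is a supermartingale, so $\mathbb E[e^{A_\pi/(4P)}]\le2^D$. Summing over paths gives $\mathbb E[e^{A^*/(4P)}]\le4^D$. Jensen's and Markov's inequalities give the two claims. ∎

Define the *critical path* by walking back from the sink, always to a predecessor that finishes last. In every step, this path is either running or waiting. If $A_v$ is the number of attempts made while $v$ runs, then

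$$A\le A^*+\sum_{v\text{ critical}}A_v,\qquad A_v\le PX_v. \tag{1}$$

We also use the following standard estimate. Suppose independent weights $Y_v\ge0$ satisfy $\mathbb E[e^{Y_v/\lambda}]\le2$. Summing exponential moments over paths and applying Jensen's inequality gives

$$\mathbb E\Big[\max_\pi\sum_{v\in\pi}Y_v\Big]\le\lambda\ln 4^D\le2\lambda D. \tag{2}$$

**Theorem 3.2.** *Fix a delay distribution $X$. The bound $\mathbb E[A]=O(PD)$ holds for all computations and all $P\ge2$ if and only if $\mathbb E[e^{\delta X}]<\infty$ for some $\delta>0$.*

*Proof.* If such a $\delta$ exists, then $\mathbb E[e^{X/\lambda}]\le2$ for some $\lambda$. By (1), (2) and Lemma 3.1, $\mathbb E[A]\le(6+2\lambda)PD$.

Conversely, run a loop with $w=2^j$ leaves on $P=2w$ processors. At least half the processors are idle in every step, so $A$ is at least $P/2$ times the largest leaf delay. The span is $2j+1$, so the assumed bound makes the expected largest delay $O(j)$.

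By Markov's inequality there is a constant $c$ with $\Pr[X\le cj]^{w}\ge1/2$ for all $j\ge1$. Thus $\Pr[X>cj]\le2^{-j}$, which gives a finite exponential moment. ∎

## 4 Analysis for Heavy-Tailed Delays

### 4.1 Related Work

Work-stealing has been analyzed under an adversarial operating system, using yields [3], and on processors of different speeds, using a modified scheduler [5]. Leiserson, Schardl and Suksompong [12] bound successful steals in trees when an adversary controls the execution. The cache analyses in [1, 8, 9] convert a number of steals into a number of misses. Our Lemma 4.5 refines the conversion in [1].

The closest work on random delays is by Agarwal, Garg and Vishnoi [2]. They study barriers with one task per processor, and find growth like $\log P$ for exponential noise and $P^{1/\alpha}$ for Pareto noise. Vishnoi [14] and Lipman and Stout [13] study local synchronization. Kruskal and Weiss [11] and Bast [4] study dynamic allocation of independent tasks with uncertain durations.

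Theorem 3.2 combines the barrier calculation with the usual union bound over paths. The change of tail index from $\alpha$ to $\alpha-1$ below is a form of the inspection paradox of renewal theory. We know of no earlier nearly tight heavy-tail bounds for arbitrary fork-join computations, and of no earlier lower bound on the successful steals or cache misses that independent delays cause.

### 4.2 Our Approach

A fully busy machine starts about $Px$ instructions in $x$ steps. So $Px\Pr[X\ge x]$ measures how likely it is that a stall of length at least $x$ begins during those steps. Our parameter sums this over all lengths.

**Definition 4.1 (Stall length).**
$$R_P=\sum_{x\ge1}\min\{1,\;Px\Pr[X\ge x]\}.$$

We have $R_P\ge1$, and $R_P$ is finite when $\mathbb E[X^2]$ is. It is $\Theta(\log^{1/\beta}P)$ for Weibull delays, and $\Theta(P^{1/(\alpha-1)})$ for Pareto delays with $\alpha>2$.

**Theorem 4.2 (Main Theorem).** *The following hold in the model of Section 2.*

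*(a) If $\mathbb E[X^2]<\infty$, then every computation satisfies, with absolute constants,*
$$\mathbb E[A]=O(PD\,R_P),\qquad \mathbb E[Q_P]\le Q_1+O\big(PD\,(M/B+R_P)\big).$$

*(b) Suppose $\mathbb E[X^{2+\delta}]<\infty$ for some $\delta>0$. There is a constant $c$ such that, for all $P\ge2$ and $D\ge c\log P$, some computation of span at most $D$ has $\mathbb E[A]=\Omega(PD\,R_P/\log P)$. For Weibull delays this is tight.*

*(c) Let $X$ be Pareto with index $\alpha>1$. For all large $P$ and all $D\ge\log^2P$, there is a read-only computation of span at most $D$ for which, at every cache size, both $\mathbb E[S]$ and $\mathbb E[Q_P]-Q_1$ are at least*
$$P^{\alpha/(\alpha-1)}D\,/\log^{O(1)}P.$$

Part (a) cannot come from bounding the heaviest path. A loop of span $D$ has exponentially many leaves, so under Pareto delays some leaf has a delay exponential in $D$. Such a stall is usually harmless, because the other processors have work. We make this precise by comparing two executions.

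For an instruction $v$, the *frozen execution* $\mathcal E^v$ has the same victim table and delays as the real one, except that $v$ never finishes. It is independent of $X_v$, and it agrees with the real execution until $v$ finishes there. Frozen executions are also the main tool for part (c).

### 4.3 The Upper Bounds

In this subsection only, we append to the real execution one last step in which all $P$ processors make a failed attempt. For a set $I$ of steps, let $\phi(I)$ be the minimum of $P$ and the number of attempts in $I$. The function $\phi$ is monotone and subadditive.

The first lemma says that freezing a typical instruction changes $\phi$ by little.

**Lemma 4.3.** *For every integer $x\ge1$,*
$$\mathbb E\Big[\sum_{v:\,X_v=x}\min\{P,A_v\}\Big]\le3P\,\Pr[X=x]\;\mathbb E\Big[\sum_s\phi([s,s+x))\Big].$$

*Proof.* Let $v$ start at step $s$ on processor $p$, and put $I=[s,s+x)$. Let $\phi_v$ be the value of $\phi(I)$ in $\mathcal E^v$. It is independent of $X_v$, and it equals $\min\{P,A_v\}$ when $X_v=x$. So the left side equals $\Pr[X=x]\,\mathbb E[\sum_v\phi_v]$.

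Now let $X_v$ be arbitrary, and suppose that in the real execution $p$ is neither a thief nor a victim during $I$. We claim that both executions make the same attempts during $I$.

The real computation cannot end before the last step of $I$, because of the appended step. So $p$ could affect another processor only by arriving first at a join that the other processor then reaches. By Fact 2.1 there are two cases.

- The right child of that fork was stolen. Then $p$ becomes idle, so its arrival is in the last step of $I$, too late to matter.
- The right child was not stolen. Then $p$ pops it, and nobody else enters that branch during $I$.

This proves the claim, and so $\phi_v=\phi(I)$ for such a $p$.

At most $2\phi(I)$ processors are thieves or victims during $I$, and for these we use $\phi_v\le P$. The instructions starting at step $s$ run on distinct processors. Their values $\phi_v$ therefore sum to at most $3P\phi(I)$. Summing over $s$ completes the proof. ∎

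Assume $\mathbb E[X^2]<\infty$ and let $\tau=\lceil108R_P\rceil$. Cut time into consecutive *windows* of $\tau$ steps, and let $N=\sum_J\phi(J)$, summed over the windows $J$.

**Lemma 4.4.** $\mathbb E[N]\le20PD$.

*Proof.* We first check that
$$P\,\mathbb E[X^2;\,X>\tau]\le\tau/36. \tag{3}$$
Let $f(x)=Px\Pr[X\ge x]$. If $f(x)>1$, then $f>1/2$ on $[x/2,x]$, and so $R_P>x/4$. Hence $f(x)\le1$ for $x>\tau/2$. Every integer $y>\tau$ satisfies $y^2\le3\sum_{\tau/2<x\le y}x$. The left side of (3) is thus at most $3\sum_{x>\tau/2}f(x)\le3R_P\le\tau/36$.

Next let $x>\tau$. A window meets $[s,s+x)$ for at most $2x$ values of $s$, so $\sum_s\phi([s,s+x))\le2xN$. Lemma 4.3 gives
$$\mathbb E\Big[\sum_{v:\,X_v=x}\min\{P,A_v\}\Big]\le6Px\Pr[X=x]\,\mathbb E[N]. \tag{4}$$

Now split the attempts along the critical path, as in (1). An instruction meets at most $3$ windows if $X_v\le\tau$, and at most $3X_v/\tau$ windows otherwise. Including the appended step,
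$$N\le A^*+P+3PD+\sum_{v:\,X_v>\tau}\frac{3X_v}{\tau}\min\{P,A_v\}.$$
By Lemma 3.1, (4) and (3),
$$\mathbb E[N]\le10PD+\frac{18P}{\tau}\,\mathbb E[X^2;X>\tau]\;\mathbb E[N]\le10PD+\tfrac12\mathbb E[N].$$
The expectation is finite because $N\le P(1+\sum_vX_v)$, and the lemma follows. ∎

To bound cache misses, define a *run* as a maximal sequence of instructions that one processor executes without becoming idle. Write $|\rho|$ for the number of instructions in a run $\rho$, and let $C=M/B$.

**Lemma 4.5.** *Every execution satisfies $Q_P\le Q_1+2\sum_\rho\min\{C,|\rho|\}$.*

*Proof.* By Fact 2.1, each run other than the one containing the sink ends by arriving first at a join. Let its *parent* be the run that executes this join. This arranges the runs in a tree.

A run follows the sequential order, with one exception. If it finishes a left branch after the stolen right branch $T$ has finished, it *jumps* over $T$. The run $\rho_T$ that finished $T$ is then a child of the jumping run. Every other run that executes part of $T$ ends at a join inside $T$. Following parents, all of these runs are descendants of $\rho_T$.

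Call a run *long* if $|\rho|>C$, and *short* otherwise. A short run costs at most $|\rho|$ misses.

During a long run, let the processor copy the cache contents of an optimal sequential demand-paging policy. This costs at most $C$ at the start, plus the sequential misses of the run's own instructions, plus $\min\{C,|T|\}$ for each jump over a branch $T$. It remains to bound the total cost of these jumps by $\sum_\rho\min\{C,|\rho|\}$.

If the subtree of $\rho_T$ contains a long run, charge $C$ to a topmost one. The jumping run is its nearest long proper ancestor, so no run is charged twice.

Otherwise, $|T|$ is at most the total length of the runs in the subtree, all of which are short. These subtrees are disjoint, since each has a long parent and no long member. ∎

*Proof of Theorem 4.2(a).* A window $J$ contains at most $\tau\phi(J)$ attempts, so $\mathbb E[A]\le20\tau PD$.

Consider the runs that begin with a steal in $J$. They belong to at most $\phi(J)$ processors. On each processor, all but the last lie inside $J$, and so have total length at most $\tau$. Adding the initial run,
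$$\sum_\rho\min\{C,|\rho|\}\le C+(C+\tau)N.$$
Lemmas 4.4 and 4.5 give the cache bound. ∎

There are $S+1$ runs. So Lemma 4.5 and Theorem 3.2 also give the cache bound in the first row of Table 1.

### 4.4 A Lower Bound on Steal Attempts

The next lemma applies to every computation. A stall of length $x$ is harmful if it falls among roughly the last $Px$ instructions to start.

**Lemma 4.6.** *Suppose $\mu<\infty$. There is a constant $x_0$ such that every computation satisfies*
$$\mathbb E[A]=\Omega\Big(P\sum_{x_0\le x\le W/P}\min\{1,\;Px\Pr[X\ge x]\}\Big).$$

*Proof.* List the instructions by starting step, breaking ties by processor, and number them *from the end*. Let $Y_i$ be the delay of instruction $i$. A delay is not consulted until its instruction starts, so $Y_1,\dots,Y_W$ are independent copies of $X$.

Fix $x$, and let instruction $i$ start at step $s$. At most $P$ instructions start per step, so an instruction $j>i$ starts no later than step $s-\lfloor(j-i)/P\rfloor$. During $[s,s+x)$, instructions other than $i$ therefore use at most
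$$Z_i=\sum_{j<i}Y_j+\sum_{j>i}\min\big\{x,\ \max\{0,\,Y_j-\lfloor(j-i)/P\rfloor\}\big\}$$
processor-steps. The variable $Z_i$ is independent of $Y_i$, and
$$\mathbb E[Z_i]\le i\mu+P\,\mathbb E[X\min\{X,x\}].$$

By dominated convergence, the last expectation is at most $x/16$ for all $x\ge x_0$, if $x_0$ is large enough. So for $i\le Px/(16\mu)$, we have $Z_i\le Px/4$ with probability at least $1/2$. If also $Y_i\ge x$, then
$$A\ge(P-1)x-Px/4\ge Px/4.$$

Let $p=\Pr[X\ge x]$, which we may assume is positive, and let $n=\lfloor\min\{Px/(16\mu),\,1/(2p)\}\rfloor$. For $x_0$ large and $x_0\le x\le W/P$, we have $1\le n\le W$. Inclusion-exclusion over $i\le n$ gives
$$\Pr[A\ge Px/4]\ge\frac{np}2-\frac{(np)^2}2\ge\frac{np}4=\Omega(\min\{1,Pxp\}).$$
Finally, $\mathbb E[A]\ge(P/4)\sum_{x\ge1}\Pr[A\ge Px/4]$. ∎

For Pareto delays with $1<\alpha<2$ and $P=2$, the lemma gives $\mathbb E[A]=\Omega(W^{2-\alpha})$. For a loop, this is exponential in the span.

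*Proof of Theorem 4.2(b).* The term of $R_P$ at $x$ is $O(Px^{-1-\delta})$. So the terms with $x>P^{1/\delta}$ sum to $O(1)$, as do those with $x<x_0$.

Take a loop with $\lceil P^{1+1/\delta}\rceil$ leaves. Lemma 4.6 and the trivial bound $A\ge P-1$ give $\mathbb E[A]=\Omega(PR_P)$. The loop has span $O(\log P)$, so $\Omega(D/\log P)$ copies in series give the lower bound.

For the matching Weibull upper bound, let $\theta=\max\{\tau,\lceil(2\ln P)^{1/\beta}\rceil\}=O(\log^{1/\beta}P)$. We split the sum in (1) at delay $\theta$.

We have $\min\{X,\theta\}\le\theta^{1-\beta}X^\beta$, and $X^\beta$ has a finite exponential moment. By (2), the delays up to $\theta$ contribute $O(PD\,\theta^{1-\beta})$ in expectation.

For the larger delays, use $A_v\le X_v\min\{P,A_v\}$ and (4). They contribute at most $6P\,\mathbb E[X^2;X>\theta]\,\mathbb E[N]$. Since $\Pr[X>\theta]\le P^{-2}$, Cauchy–Schwarz bounds this by $O(PD)$. The total is $O(PD\log^{1/\beta-1}P)$. ∎

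### 4.5 A Lower Bound on Successful Steals and Cache Misses

We now prove Theorem 4.2(c). Throughout, $X$ is Pareto with index $\alpha>1$, and $P$ is large.

The idea is that a loop with $t^\alpha$ leaves acts as a timer. Its slowest leaf finishes after about $t$ steps, at a moment spread over a range of about $t$ steps. Many timers in parallel thus release their successors at scattered times, although their span is logarithmic. We nest this construction so that one computation supplies work to the thieves for nearly $P^{1/(\alpha-1)}$ steps.

#### 4.5.1 The Construction

Let $r$ be the largest integer with $P^{\alpha^{-r}}\ge1024$, so $r=O(\log\log P)$. Define
$$q=\Big\lfloor\frac{P}{144^{\,r+1}\mu}\Big\rfloor,\qquad n_0=q,\qquad n_j=q\,n_{j-1}^{1/\alpha}\quad(1\le j\le r).$$
Then $q\ge P/\log^{O(1)}P\ge\sqrt P$. It follows that $n_j/n_{j-1}=q^{\alpha^{-j}}\ge32$. By the maximality of $r$, we also have $n_r=\Theta(q^{\alpha/(\alpha-1)})$.

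- The *payload* $G_0$ is a loop with $q$ leaves.
- A *timer* of level $j$ is a loop with $\lfloor n_{j-1}\rfloor$ leaves.
- $G_j$ is a loop over $m_j=\lfloor n_j/(4n_{j-1})\rfloor$ copies of the series composition (timer of level $j$)$\,;G_{j-1}$.

By induction, $G_j$ has at most $3n_j$ instructions. Since $m_j\ge n_j/(8n_{j-1})$, the computation $G_r$ contains at least $n_r/(8^rq)$ payloads. Its span $d$ is $O(r\log P)$, so $\log q\le d\le\log^2P$.

All leaves of a payload read one block, and different payloads use different blocks. No other instruction accesses memory, so $Q_1$ is the number of payloads.

Suppose $y$ distinct processors execute leaves of some payload. Each of them misses on its block, and all but at most one have stolen a task inside it. Thus
$$\min\{S,\;Q_P-Q_1\}\ge\sum_{\text{payloads}}(y-1). \tag{5}$$

We next fix the time scales. Consider the paths from the source of $G_j$ to the end of one fixed timer of level $j$. They share $O(\log m_j)$ initial forks, and $m_j\le n_{j-1}$. The timer has at most $2^i$ forks and $2^i$ joins at tree depth $i$. Summing the expected maxima over these groups and the leaves, the heaviest such path has expected total delay $O(n_{j-1}^{1/\alpha})$.

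Choose a constant $a\ge1$ so that this expectation is at most $t_j/8$, where
$$t_j=\lceil a\,n_{j-1}^{1/\alpha}\rceil\quad(j\ge1),\qquad t_0=\lceil\log^3P\rceil.$$
Finally let $\ell_j=3\mu q\cdot144^{\,r-j}$. For large $P$ these parameters satisfy
$$t_j\ge20d,\qquad t_j\ge12\,t_{j-1},\qquad n_j\le qt_j,\qquad 3\mu q\le\ell_j\le P/48. \tag{6}$$

#### 4.5.2 Comparison with Unlimited Processors

We need payloads to be released when the machine is lightly loaded. To track the load, we compare RWS with a schedule in which nothing waits.

The *eager continuation* from step $s$ has unlimited processors. Instructions already running go on. Every other unfinished instruction starts as soon as it is ready, at step $s$ or later.

Let $b(s,h)$ be the number of busy processor-steps of RWS during $[s,s+h)$. Let $\hat b(s,h)$ be the same count for the eager continuation. No instruction starts earlier under RWS than it does eagerly, so $b(s,h)\le\hat b(s,h)$. Under light load there is a converse, which also holds in frozen executions.

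**Lemma 4.7.** *Suppose $b(s,3h)\le Ph/2$, and $A^*\le Ph/2$ when counted from step $s$. Then every instruction with eager start $\hat s\in[s,s+h)$ starts under RWS by step $\hat s+2h$. Consequently $\hat b(s,h)\le b(s,3h)$.*

*Proof.* Suppose such an instruction $z$ has not started by step $\hat s+2h$. Walk back from $z$ through last-finishing predecessors. In every step of $[s,\hat s+2h]$, the resulting path is waiting or is running an instruction before $z$.

The path runs in at most $\hat s-s$ of these steps, by the definition of $\hat s$. It waits with at least $P/2$ idle processors in at most $h$ steps, by the bound on $A^*$. More than $P/2$ processors are busy in at most $h$ steps, by the bound on $b$. This accounts for at most $\hat s-s+2h$ steps, but the interval has one more, a contradiction.

Hence every instruction runs under RWS during $[s,s+3h)$ at least as long as it runs eagerly during $[s,s+h)$. ∎

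#### 4.5.3 Following One Payload

Run $G_r$ and fix a payload $\Gamma_0$. Let $\Gamma_j$ be the copy of $G_j$ containing it, and let $s_j$ be the step at which $\Gamma_j$ starts. An instruction is *parallel* to $\Gamma_j$ if it is not in $\Gamma_j$ and is neither an ancestor nor a descendant of it.

Call $\Gamma_j$ *calm* if the instructions parallel to it contribute at most $12\ell_jt_j$ to $\hat b(s_j,12t_j)$. This event is determined by the delays outside $\Gamma_j$ and the victim choices before $s_j$. Nothing is parallel to $\Gamma_r$, so $\Gamma_r$ is always calm.

**Lemma 4.8.** *There is a constant $c>0$ such that, for $1\le j\le r$,*
$$\Pr[\Gamma_{j-1}\text{ is calm}]\ge c\,\Pr[\Gamma_j\text{ is calm}].$$

*Proof.* Condition on the delays outside $\Gamma_j$ and the victim choices before $s_j$, and assume $\Gamma_j$ is calm. Write $s=s_j$, $t=t_j$ and $h=12t_{j-1}\le t$. Let $T$ be the timer directly before $\Gamma_{j-1}$.

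For a leaf $v$ of $T$, let $F_v$ be the event that the following three conditions hold.

1. Every path from the source of $\Gamma_j$ to the end of $T$ has total delay less than $t$, not counting $X_v$.
2. The delays in $\Gamma_j$ other than $X_v$ sum to at most $24\mu n_j$.
3. In $\mathcal E^v$ we have $A^*\le10Pd$, counted from step $s$.

Each fails with probability at most $1/8$, by Markov's inequality or Lemma 3.1. So $\Pr[F_v]\ge1/2$, and $F_v$ is independent of $X_v$. Fix all randomness except $X_v$, and assume $F_v$ holds.

*The frozen execution is lightly loaded.* In $\mathcal E^v$, add up the eager contributions of the parallel instructions, of $\Gamma_j\setminus\{v\}$, and of $v$. By (6),
$$b(s,12t)\le12\ell_jt+24\mu n_j+12t\le24\ell_jt\le Pt/2. \tag{7}$$
So Lemma 4.7 applies at step $s$ with horizon $t$. By condition 1, the leaf $v$ starts at some step $s_v<s+3t$. Moreover, every instruction of $T$ other than $v$ and its descendants finishes before step $s+3t-1$.

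*The delay of $v$ determines the release time.* Suppose $X_v=x\in[3t,4t)$. When $v$ finishes in the real execution, only the joins descending from it remain in $T$. Its processor executes them consecutively, in a total time $z<t$ that does not depend on $x$. It then starts $\Gamma_{j-1}$ at step
$$u=s_v+x+z<s+8t.$$
From $s_v$ until $u$, this processor stays busy and neither pushes nor pops, exactly as in $\mathcal E^v$. At step $u$, the instructions parallel to $\Gamma_{j-1}$ are therefore in the same state in both executions. So $\Gamma_{j-1}$ is calm if $\hat b(u,h)\le\ell_{j-1}h$ holds in $\mathcal E^v$.

*At least half the release times are good.* The $t$ values of $x$ give $t$ distinct values of $u$. All the intervals $[u,u+3h)$ lie inside $[s,s+12t)$. By (7), in $\mathcal E^v$,
$$\sum_ub(u,3h)\le3h\cdot24\ell_jt.$$
So at least half of these values satisfy $b(u,3h)\le144\ell_jh=\ell_{j-1}h\le Ph/2$. Also $A^*\le10Pd\le Ph/2$. For these values, Lemma 4.7 gives $\hat b(u,h)\le\ell_{j-1}h$.

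Each $x\in[3t,4t)$ has probability at least $(4t)^{-\alpha-1}$. The probability that $F_v$ holds and $X_v$ takes a good value is thus at least
$$\frac12\cdot\frac t2\cdot(4t)^{-\alpha-1}=\Omega(1/n_{j-1}).$$
These events are disjoint for different leaves $v$, because condition 1 forces all other leaves of $T$ to have delay below $t$. Summing over the $\lfloor n_{j-1}\rfloor$ leaves proves the lemma. ∎

**Lemma 4.9.** *Given that $\Gamma_0$ is calm, with probability at least $1/2$ its leaves are executed by at least $q/(6t_0)$ distinct processors.*

*Proof.* Condition as before, and write $s=s_0$ and $t=t_0$. The forks leading to a given leaf have expected total delay at most $\mu\lceil\log q\rceil\le t/16$. Applying Markov's inequality twice, with probability at least $7/8$ at least half the leaves start eagerly before $s+t$.

With probability at least $3/4$, the delays in $\Gamma_0$ sum to at most $24\mu n_0$, and $A^*\le10Pd$ counted from step $s$. Suppose all these events occur.

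The descendants of $\Gamma_0$ form a single path, so they contribute at most $12t$ to $\hat b(s,12t)$. Hence (7) holds for the real execution with $j=0$. By Lemma 4.7, at least $q/2$ leaves start during $[s,s+3t)$. One processor can start at most $3t$ of them. ∎

*Proof of Theorem 4.2(c).* By Lemma 4.8, each payload is calm with probability at least $c^r$. By Lemma 4.9, the right side of (5) has expectation at least
$$\frac{n_r}{8^rq}\cdot\frac{c^r}{2}\cdot\Big(\frac{q}{6t_0}-1\Big)\ge\frac{P^{\alpha/(\alpha-1)}}{\log^{O(1)}P},$$
where we used $r=O(\log\log P)$. Now put $\lfloor D/d\rfloor$ copies of $G_r$ in series, each with its own blocks. Since $d\le\log^2P\le D$, the theorem follows. ∎

### 4.6 Applications

Particular algorithms can tolerate much heavier tails than the worst case does. Fix $k\ge2$. For $n$ a power of two, let $K(n)$ be a series composition of two copies of $K(n/2)$ and a constant, positive number of *stages*. Each stage has work $\Theta(n^k)$ and span $O(\log^2n)$, and $K(1)$ has constant size. The span of $K(n)$ is $\Theta(n)$.

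Kleene's algorithm has this form with $k=3$, and the LWS algorithm has it with $k=2$ [6, 10].

**Theorem 4.10.** *Run $K(n)$ under Pareto delays of index $\alpha>1$. If $\alpha>k$, then $\mathbb E[A]=O(Pn)$. Otherwise, for large $P$ and for $n^k$ at least a sufficiently large constant times $P^{\alpha/(\alpha-1)}$,*
$$\mathbb E[A]=\begin{cases}\Omega(Pn\log P)&\text{if }\alpha=k,\\[2pt] \Omega(P^{\gamma}n),\ \text{ where }\gamma=\frac{(k-1)\alpha}{k(\alpha-1)}>1,&\text{if }\alpha<k.\end{cases}$$

*Proof.* For each power of two $m$ with $2\le m\le n$, there are $\Theta(n/m)$ stages of work $\Theta(m^k)$. All stages and base cases are in series, and the base cases contribute $O(Pn)$ attempts in expectation.

The largest delay in such a stage has expectation $\Theta(m^{k/\alpha})$. By (1), the stage causes $O(Pm^{k/\alpha}\log^2m)$ attempts in expectation. For $\alpha>k$ these sum to $O(Pn)$.

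Let $\alpha=k$. A stage of work at most $P/2$ leaves half the processors idle, so it causes $\Omega(Pm)$ attempts in expectation. This applies to $\Omega(\log P)$ values of $m$.

Let $\alpha<k$. Choose $m$ so that a stage has work $\Theta(P^{\alpha/(\alpha-1)})$, and at least $P^{\alpha/(\alpha-1)}$. By Lemma 4.6, each such stage causes $\Omega(m^k)$ attempts in expectation. The total is $\Omega(nm^{k-1})=\Omega(P^\gamma n)$. ∎

### 4.7 Discussions

For independent, identically distributed delays, the bounded stalls of [10] can be relaxed to exponential tails, and no further, while keeping $O(PD)$ expected attempts.

The general cache bound is more robust, because $R_P$ is added to $M/B$ rather than multiplied by it. It survives whenever $R_P=O(M/B)$. For Pareto delays with $\alpha>2$, parts (a) and (c) of Theorem 4.2 place its breaking point at $M/B=P^{1/(\alpha-1)}$, up to polylogarithmic factors.

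Three questions remain open.

- Our bounds on attempts for Pareto delays with $\alpha>2$ differ by a factor of $\log P$.
- Theorem 3.2 counts all attempts. We do not know the exact class of distributions for which successful steals alone are $O(PD)$.
- Theorem 4.10 also counts attempts. We have not shown that the algorithm-specific cache bounds of [10] fail under heavy tails, and they may survive past these thresholds.
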